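\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{tikz}

\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Opt}{Opt}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title{On the Price of Stability in Strongly Connected Reachability Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On the Price of Stability in Reachability Games}
\institute{}
\maketitle

\begin{abstract}
In a quantitative reachability game with a strongly connected arena and nonempty target sets, some subgame perfect equilibrium (SPE) is known to bring every player to his target set. We ask how long this takes in the worst case, and we give nearly matching bounds that do not depend on the size of the arena. With $k\geq 2$ players and diameter at most $\Delta\geq 4$, the answer lies between $(\Delta-3)^k$ and $(\Delta+2)^k$. Suppose instead that some play serves everybody within $d\geq 3$ steps. On undirected arenas the answer is $2^{(k-1)(d-1)+1}$, up to a factor $2$. If every move can be undone within $r\geq 2$ steps and $k\geq 3$, it lies between $A_k(d-2)$ and $A_k(d+r+2)$, where $A_k$ is the $k$-th Ackermann function. For fixed $k$ and $r$, the worst price of stability on $n$ vertices is $\Theta(n/\log n)$ in the former case and $\Theta(n/\alpha_k(n))$ in the latter, where $\alpha_k$ is the inverse of $A_k$. All these bounds hold both for SPEs and for Nash equilibria, in pure strategies.

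\keywords{games played on graphs \and quantitative reachability \and subgame perfect equilibria \and price of stability \and Ackermann hierarchy}
\end{abstract}

\section{Introduction}

\emph{Multiplayer games played on graphs} describe systems made of several components, each with a goal of its own. The players move a single token along the edges of a graph, and the owner of the current vertex chooses the next one. In a \emph{quantitative reachability game}, each player pays the number of steps until the token first enters his target set. We then say that he is \emph{served}. Rational behavior is described by \emph{Nash equilibria} (NEs) or, if threats have to be credible, by \emph{subgame perfect equilibria} (SPEs).

An equilibrium may serve nobody. Brihaye, Bruy\`ere, Goeminne and Thomasset~\cite{relevant} therefore looked for \emph{relevant} equilibria, and proved two contrasting results on their existence. On a strongly connected arena, some SPE serves every player whose target set is nonempty. However, already with two players, every NE may be Pareto dominated by some play. So on these arenas selfishness never forces us to sacrifice a player, but it may force us to lose time.

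In this paper we ask \emph{how much time}. Strong connectivity alone gives no guarantee, since one selfish move may take arbitrarily long to undo (Example~\ref{ex:long}). We thus measure it in two ways: by the \emph{diameter} of the arena, and by the number of steps needed to undo a move. An arena is \emph{$r$-reversible} if $r$ steps always suffice. The case $r=1$ is that of undirected graphs.

\subsubsection{Contributions}

The \emph{span} of a play is the time at which its last player is served. Table~\ref{tab:sum} gathers our results, for strongly connected arenas and nonempty target sets.

\emph{(i)} We bound the span of the best equilibrium independently of the size of the arena. The bounds in fact hold for every NE (resp.\ SPE) that is not Pareto dominated by another NE (resp.\ SPE). They all follow from one exchange lemma.

\emph{(ii)} We build games in which every NE, hence every SPE, comes close to these bounds. There is a sharp jump between $r=1$ and $r=2$. On undirected arenas the loss is exponential, and we determine it within a factor $2$. As soon as directed triangles are allowed, each additional player raises it by one level of the Ackermann hierarchy. For instance, on some $2$-reversible arena, three players could all be served in $7$ steps, yet every NE needs at least $2^{65536}$ steps.

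\emph{(iii)} For fixed $k$ and $r$, we deduce the exact order of the worst \emph{price of stability} as a function of the number of vertices. With three players it is $n/\log n$ for $r=1$ and $n/\log^* n$ for $r\geq 2$.

\begin{table}
\centering
\caption{Worst cases for $k\geq2$ players. Here $d\geq 3$ bounds the optimal span and $n$ the number of vertices. The constants in the last column depend on $k$ and $r$.}
\label{tab:sum}
\renewcommand{\arraystretch}{1.25}
\scalebox{0.9}{\begin{tabular}{|l||c|c||c|}
\hline
Arenas & \multicolumn{2}{c||}{Span of the best NE or SPE} & Price of\\
 & Lower bound & Upper bound & stability\\ \hline\hline
Diameter $\leq\Delta$ (with $\Delta\geq4$) & $(\Delta-3)^k$ & $(\Delta+2)^k$ & \\ \hline
Undirected & $2^{(k-1)(d-1)+1}$ & $2^{(k-1)(d-1)+2}$ & $\Theta(n/\log n)$\\ \hline
$r$-reversible, $r\geq2$, $k=2$ & $(r+1)^{d-1}$ & $3(r+1)^{d-1}$ & $\Theta(n/\log n)$\\ \hline
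$r$-reversible, $r\geq2$, $k\geq3$ & $A_k(d-2)$ & $A_k(d+r+2)$ & $\Theta(n/\alpha_k(n))$\\ \hline
Strongly connected ($n\geq4$) & $n$ & $kn$ \cite{relevant} & $\Theta(n)$\\ \hline
\end{tabular}}
\end{table}

\subsubsection{Related work}

Regarding quantitative reachability games, the existence of SPEs is proved in~\cite{BBDG}. Deciding whether some equilibrium meets given cost thresholds is PSPACE-complete for SPEs~\cite{spe} and NP-complete for NEs~\cite{relevant}. The closest work is~\cite{relevant}. It yields the bound $kn$ of Table~\ref{tab:sum}, which is, to our knowledge, the only earlier bound on the span of the best SPE in this setting. That bound makes no reference to the optimum. Main~\cite{main} obtains arena-independent bounds for NEs, but they concern memory and not costs.

Regarding inefficiency, the price of stability was introduced for network design~\cite{pos}. It has since been studied in timed network games~\cite{AGK}, where each player chooses a path of his own, and in rational synthesis~\cite{AKP}. We know of no earlier worst-case analysis for the games considered here.

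Finally, several of our tools have known origins. Lemma~\ref{lem:charac} is a variant of the outcome characterizations of~\cite{spe,relevant}, and uses Abreu's idea of punishing a deviator with his worst equilibrium~\cite{abreu}. Lemma~\ref{lem:exchange} refines the proof of~\cite[Theorem~1]{relevant}, where a continuation that serves no further player is replaced by a better one. Our lower bounds unravel like Rosenthal's centipede game~\cite{rosenthal}.

\subsubsection{Structure of the paper}

Section~\ref{sec:prelim} fixes the notation and states the problems. Section~\ref{sec:upper} presents the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:results} combines them. The main text gives the statements and the ideas, and the appendices give complete proofs.

\section{Preliminaries and studied problems}\label{sec:prelim}

\subsubsection{Arenas and strategies}

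An \emph{arena} consists of a set of players $\Pi=\{1,\ldots,k\}$, a finite directed graph $(V,E)$ in which every vertex has a successor, and a partition $(V_i)_{i\in\Pi}$ of $V$, possibly with empty parts. Player~$i$ \emph{owns} the vertices of $V_i$. A \emph{play} $\rho=\rho_0\rho_1\ldots$ is an infinite path and a \emph{history} is a finite one. Vertices may repeat, and lengths and distances count edges. A \emph{strategy} of Player~$i$ selects a successor after each history that ends in $V_i$. A profile $\sigma=(\sigma_i)_{i\in\Pi}$ of strategies and an initial vertex determine one play, the \emph{outcome} of $\sigma$.

The \emph{diameter} of an arena is the largest distance from one vertex to another. The arena is \emph{$r$-reversible} if for each edge $(u,v)$ there is a path of length at most $r$ from $v$ to $u$. It is \emph{undirected} if it is $1$-reversible.

\subsubsection{Quantitative reachability games}

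A \emph{game} $\G$ is an arena together with a target set $F_i\subseteq V$ for each player. We write $(\G,v_0)$ when plays start in $v_0$. The cost of a play for Player~$i$ is
\[\Cost_i(\rho)=\inf\{t\in\N\mid \rho_t\in F_i\}\in\N\cup\{+\infty\}.\]
He is \emph{served} at time $\Cost_i(\rho)$, and \emph{waiting} at all earlier times. We put $\Span(\rho)=\max_i\Cost_i(\rho)$. The \emph{optimal span} $\Opt$ is the least span of a play from $v_0$.

\emph{Throughout the paper, arenas are strongly connected and all target sets are nonempty.} In particular $\Opt$ is finite.

\subsubsection{Solution concepts}

A profile is an \emph{NE} if no player can lower his cost by changing his own strategy alone. The \emph{subgame} after a history $hv$ starts in $v$ and gives to a play $\rho$ the costs of $h\rho$. A profile is an \emph{SPE} if it induces an NE in every subgame. The word \emph{solution} stands for one of these two concepts, the same one throughout an argument.

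A solution, or its outcome, is \emph{undominated} if its cost profile is componentwise minimal among those of all solutions. The componentwise order is well founded, so a solution of least span can be chosen undominated. We use two published results.
\begin{itemize}
\item[(K1)] Every game has an SPE from every vertex~\cite[Theorem~2.1]{BBDG}.
\item[(K2)] Under our standing assumptions, some SPE has span at most $k|V|$ \cite[Theorem~1 and Corollary~1]{relevant}.
\end{itemize}

\subsubsection{Ackermann functions}

Let $f^{(x)}$ denote the $x$-th iterate of $f$. We put
\[A_1(x)=2x,\qquad A_{k+1}(x)=A_k^{(x)}(1),\qquad \alpha_k(N)=\min\{x\in\N\mid A_k(x)\geq N\}.\]
Thus $A_2(x)=2^x$, $A_3(x)$ is a tower of $x$ twos, and $\alpha_3=\log^*$. Each $A_k$ is strictly increasing, and $2x\leq A_k(x)\leq A_{k+1}(x)$. For $N\geq2$ it follows that
\[1\leq\alpha_k(N)\leq\lceil N/2\rceil\leq 2N/3.\]
Since $\alpha_k(N)\leq x$ if and only if $N\leq A_k(x)$, exactly $\alpha_{k+1}(N)$ applications of $\alpha_k$ are needed to bring $N\geq2$ down to $1$.

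\subsubsection{Studied problems}

Without a further parameter, the optimal span says nothing about equilibria.

\begin{example}\label{ex:long}
Let $k\geq2$ and $n\geq4$. Player~$1$ owns all $n$ vertices. The arena consists of two directed cycles that share only $v_0$: a triangle $v_0\,y\,z\,v_0$, and a cycle $v_0f\ldots v_0$ of length $n-2$. Let $F_1=\{f,z\}$ and $F_i=\{z\}$ for $i\neq1$. Then $\Opt=2$. But in every NE Player~$1$ first moves to $f$, so the span is at least $n$.\qed
\end{example}

\begin{problem}[Diameter problem]\label{prob:diam}
Given $k$ and $\Delta$, how large can the least span of a solution be in a $k$-player game of diameter at most $\Delta$?
\end{problem}

In such a game $\Opt\leq k\Delta$. In the second problem the diameter is unbounded, and it is not clear in advance that the answer is finite.

\begin{problem}[Reversibility problem]\label{prob:rev}
Given $k$, $r$ and $d$, how large can the least span of a solution be in a $k$-player game with an $r$-reversible arena and $\Opt\leq d$?
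\end{problem}

The \emph{social cost} of a play is $\sum_i\Cost_i(\rho)$. Among plays that serve everybody, minimizing it amounts to maximizing the social welfare of~\cite{relevant}. If $\Opt\geq1$, the \emph{price of stability} is the least social cost of a solution divided by the least social cost of a play.

\begin{problem}[Price of stability problem]\label{prob:pos}
Given $k$ and $r$, how large can the price of stability be in a $k$-player game with an $r$-reversible arena of at most $n$ vertices?
\end{problem}

The next example shows how a small selfish gain gets amplified.

\begin{figure}
\centering
\begin{tikzpicture}[one/.style={draw,circle,inner sep=1pt,minimum size=6.5mm},two/.style={draw,rectangle,minimum size=6mm},>=latex]
\node[one] (q3) at (0,0) {$q_3$};
\node[two] (q2) at (1.7,0) {$q_2$};
\node[one] (q1) at (3.4,0) {$q_1$};
\node[one] (y) at (5.1,0) {$y$};
\node[one] (z) at (6.8,0) {$z$};
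\node[one] (f3) at (0,-1.5) {$f_3$};
\node[two] (f2) at (1.7,-1.5) {$f_2$};
\node[one] (f1) at (3.4,-1.5) {$f_1$};
\draw[<->] (q3)--(q2); \draw[<->] (q2)--(q1);
\draw[<->] (q1)--(y); \draw[<->] (y)--(z);
\draw[<->] (q3)--node[right]{$7$}(f3);
\draw[<->] (q2)--node[right]{$3$}(f2);
\draw[<->] (q1)--node[right]{$1$}(f1);
\end{tikzpicture}
\caption{An undirected game with $F_1=\{z,f_1,f_3\}$ and $F_2=\{z,f_2\}$. Player~$1$ owns the round vertices. A label $\ell$ denotes a path of length $\ell$ with a single owner.}
\label{fig:tree}
\end{figure}

\begin{example}\label{ex:tree}
In Figure~\ref{fig:tree}, going from $v_0=q_3$ straight to $z$ costs $(4,4)$. But at $q_1$, Player~$1$ prefers $f_1$. Player~$2$ would then need $5$ steps from $q_2$, so he prefers $f_2$. Player~$1$ would then need $9$ steps from $q_3$, so he prefers $f_3$. In every NE, Player~$1$ pays $7$ and Player~$2$ pays at least $18$.\qed
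\end{example}

\section{Upper bounds}\label{sec:upper}

We fix a game $\G$ and argue by induction on the number of waiting players.

\subsection{Characterization}

For $U\subseteq\Pi$, let $\G_U$ be the game $\G$ in which each player outside $U$ gets the target set $V$, and so always pays $0$. Let $\Lambda(v,U)$ be the set of outcomes of solutions of $(\G_U,v)$. We write $\Span_U$ and $\Opt(v,U)$ for the span and the optimal span in this game. Domination in $\Lambda(v,U)$ also refers to $\G_U$. Three properties are immediate.
\begin{itemize}
\item[(R1)] By (K1), $\Lambda(v,U)$ is nonempty. Hence it contains an undominated play.
\item[(R2)] If $U'\subseteq U$, then $\Lambda(v,U)\subseteq\Lambda(v,U')$. Indeed, a player whose cost is constant has no profitable deviation.
\item[(R3)] Let $U'$ be the set of players of $U$ not served along a history $hv$. The subgame of $\G_U$ after $hv$ has the same NEs and SPEs as $(\G_{U'},v)$, since each cost function only changes by an additive constant.
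\end{itemize}

For a play $\rho$, let $U_t(\rho)=\{i\in U\mid\Cost_i(\rho)>t\}$ be the set of players of $U$ waiting at time $t$. For $i\in U$ and $v\in V_i$, let
\[\lambda(v,U)=\sup\{\Cost_i(\pi)\mid\pi\in\Lambda(v,U)\}.\]

\begin{definition}[Consistent play]
A play $\rho$ is \emph{$U$-consistent} if $\Cost_i(\rho)-t\leq\lambda(\rho_t,U_t(\rho))$ for all $t\in\N$ and $i\in U_t(\rho)$ such that $\rho_t\in V_i$.
\end{definition}

\begin{lemma}\label{lem:charac}
Every play of $\Lambda(v,U)$ is $U$-consistent. Conversely, every $U$-consistent play from $v$ that serves all players of $U$ belongs to $\Lambda(v,U)$.
\end{lemma}

\subsection{Exchanging continuations}

Let $|U|\leq j$. The \emph{service times} $t_1\leq\cdots\leq t_j$ of a play $\rho$ are the costs of the players of $U$, padded with zeros and sorted. We put $t_0=0$. Then $t_j=\Span_U(\rho)$, and at most $j-m$ players of $U$ are waiting at time $t_m$.

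By (R2), the label $\lambda$ of a vertex can only grow as players get served. An outcome may therefore be rerouted through vertices that it has already visited, provided that nobody is served later than before. This gives the following lemma.

\begin{lemma}[Exchange lemma]\label{lem:exchange}
Let $|U|\leq j$, and let $\rho$ be undominated in $\Lambda(v,U)$. Let $0\leq m<j$ be such that $t=t_m$ is finite, and put $U'=U_t(\rho)$. Consider
\begin{itemize}
\item a history $g=g_0\ldots g_p$, with $p\geq0$ and $g_0=\rho_t$, such that $g_0,\ldots,g_{p-1}$ all occur in $\rho_0\ldots\rho_t$;
\item a play $\pi\in\Lambda(g_p,U')$ and a number $L\in\N$ with $\Span_{U'}(\pi)\leq L$.
\end{itemize}
Put $T=t+p+L$. Then $t_{m+1}<T$ or $t_j\leq T$. In both cases $t_{m+1}\leq T$.
\end{lemma}

\subsection{Bounds on the span}

To bound the first service time, we apply Lemma~\ref{lem:exchange} with a single step $g$ towards the targets. To bound the later ones, we apply it with fewer waiting players. The three bounds below differ in what we know about the position of the token after a service. In the first case, it is always close to every target set.

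\begin{proposition}\label{prop:updiam}
Suppose that each target set is at distance at most $\Delta$ from each vertex of $K=\{v_0\}\cup\bigcup_iF_i$. Then every undominated solution has span less than $(\Delta+2)^k$.
\end{proposition}

In an undirected arena the token may be far away, but it can retrace its steps. By Lemma~\ref{lem:exchange}, nobody objects to this return trip.

\begin{proposition}\label{prop:upund}
Let $k\geq2$ and $d\geq1$. If the arena is undirected and $\Opt\leq d$, then every undominated solution has span less than $2^{(k-1)(d-1)+2}$.
\end{proposition}

For $r\geq2$, the way back goes through new vertices. After a service at time $t$, we only know that the remaining players face a game of optimal span at most $rt+d$. The bound for $k$ players therefore iterates the bound for $k-1$ players.

\begin{proposition}\label{prop:uprev}
Let $r\geq2$ and $d\geq1$. If the arena is $r$-reversible and $\Opt\leq d$, then every undominated solution has span at most $3(r+1)^{d-1}$ if $k=2$, and at most $A_k(d+r+2)$ if $k\geq3$.
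\end{proposition}

\section{Lower bounds}\label{sec:lower}

In all our constructions, a vertex belongs to a target set only if we say so. Vertices with no specified owner belong to Player~$1$.

\subsection{Private paths and rows}

A \emph{private path} of Player~$i$ is a history that ends in $F_i$ and whose other vertices are all in $V_i$. He can follow his strategy until time $s$ and then take such a path, whatever the others do. This proves the only property of NEs that we need.

\begin{lemma}\label{lem:deadline}
If $\rho$ is the outcome of an NE and Player~$i$ has a private path of length $\ell$ from $\rho_s$, then $\Cost_i(\rho)\leq s+\ell$.
\end{lemma}

A \emph{row} is a sequence of vertices $q_1,\ldots,q_m$, called \emph{gates}, together with a sequence $a_1,\ldots,a_{m+1}$ that alternates between two distinct players. For $j\leq m$, Player~$a_j$ owns $q_j$ and has a private path of some length $\ell_j$ from it. Plays will meet the gates in the order $q_m,q_{m-1},\ldots$ By Lemma~\ref{lem:deadline}, for the outcome $\rho$ of an NE and for $j<m$,
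\begin{equation}\label{eq:row}
\text{if $\rho$ visits $q_{j+1}$ before time $s$, then }\Cost_{a_{j+1}}(\rho)<s+\ell_{j+1}.
\end{equation}
As in Example~\ref{ex:tree}, we make $\ell_1$ so small that the play cannot go past $q_1$. We also ensure that leaving the row at $q_j$ keeps Player~$a_{j+1}$ waiting for at least $\ell_{j+1}$ steps. By~\eqref{eq:row}, the play must then leave at $q_m$. This pattern gives the next two propositions.

\begin{proposition}\label{prop:lowdiam}
For all $k\geq2$ and $\Delta\geq4$, there is a $k$-player game of diameter at most $\Delta$ in which every NE has span at least $(\Delta-3)^k$.
\end{proposition}

\begin{proposition}\label{prop:lowund}
Let $d\geq2$.
\begin{enumerate}
\item Let $k\geq2$ and $M=2^{(k-1)(d-1)+1}$. There is a $k$-player game on an undirected tree with at most $M$ vertices, with $\Opt\leq d$, in which every NE has span at least $M$.
\item Let $r\geq2$. There is a two-player game on an $r$-reversible arena, with $\Opt\leq d$, in which every NE has span at least $(r+1)^{d-1}$.
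\end{enumerate}
\end{proposition}

\subsection{Nested rows}\label{sec:nested}

With directed triangles, the way back along a private path can itself carry a row, which is played by the remaining players. We define \emph{branches} and the operation of \emph{arming} by mutual induction on $u=|U|$. In both definitions, $b\in U\subseteq\Pi$, $N\geq2$ and $m=\alpha_u(N)$.

\begin{definition}[Branch]
Let $a\in\Pi\setminus U$. The branch $B(a,U,b,N)$ has vertices $p_0,\ldots,p_{2m}$ and $q_1,\ldots,q_m$. For $1\leq j\leq m$, it has the edges
\[p_{j-1}\leftrightarrow p_j\qquad\text{and}\qquad p_{m+j-1}\to p_{m+j}\to q_j\to p_{m+j-1}.\]
Player~$a$ owns $p_0,\ldots,p_{2m}$. The vertex $p_0$ is the \emph{root}. The vertex $p_{2m}$ is the \emph{tip}, and it belongs to $F_a$. If $u\geq2$, then $q_1,\ldots,q_m$ are armed for $(U,b,N)$, and everything attached to them is part of the branch (see Figure~\ref{fig:branch}).
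\end{definition}

\begin{definition}[Armed row]
Let $u\geq2$. To \emph{arm} $q_1,\ldots,q_m$ for $(U,b,N)$, let $a_1,\ldots,a_{m+1}$ alternate between two players of $U$, with $a_{m+1}=b$. Put
\[N_{m+1}=N,\qquad N_j=\alpha_{u-1}(N_{j+1})\quad(1\leq j\leq m),\]
so that $N_1=1$ and $N_j\geq2$ for $j\geq2$. Then identify each $q_j$ with the root of a fresh copy $B_j$ of $B(a_j,U\setminus\{a_j\},a_{j+1},N_{j+1})$.
\end{definition}

\begin{figure}
\centering
\begin{tikzpicture}[p/.style={draw,circle,inner sep=1pt,minimum size=6.5mm},q/.style={draw,rectangle,minimum size=5.5mm},b/.style={draw,dashed,rounded corners,minimum size=6.5mm},>=latex]
\foreach \i in {0,...,5} \node[p] (p\i) at (1.6*\i,0) {$p_{\i}$};
\node[p,double] (p6) at (9.6,0) {$p_6$};
\node[q] (q1) at (5.6,-1.1) {$q_1$};
\node[q] (q2) at (7.2,-1.1) {$q_2$};
\node[q] (q3) at (8.8,-1.1) {$q_3$};
\node[b] (b1) at (5.6,-2.3) {$B_1$};
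\node[b] (b2) at (7.2,-2.3) {$B_2$};
\node[b] (b3) at (8.8,-2.3) {$B_3$};
\draw[<->] (p0)--(p1); \draw[<->] (p1)--(p2); \draw[<->] (p2)--(p3);
\draw[->] (p3)--(p4); \draw[->] (p4)--(p5); \draw[->] (p5)--(p6);
\draw[->] (p4)--(q1); \draw[->] (q1)--(p3);
\draw[->] (p5)--(q2); \draw[->] (q2)--(p4);
\draw[->] (p6)--(q3); \draw[->] (q3)--(p5);
\foreach \i in {1,2,3} \draw[<->] (q\i)--(b\i);
\end{tikzpicture}
\caption{A branch with $m=3$. Player~$a$ can go straight from the root $p_0$ to the tip $p_6$. The way back meets every gate.}
\label{fig:branch}
\end{figure}

In an armed row, Player~$a_j$ has a private path of length $\ell_j=2N_j$ from $q_j$ to the tip of $B_j$. The undirected half of $B_j$ is long enough to exclude any detour that would serve another player first.

For $k\geq2$ and $N\geq2$, the game $\mathcal H(k,N)$ is built on an undirected path $z,y',y,q_1,\ldots,q_m$ with $m=\alpha_k(N)$. We arm $q_1,\ldots,q_m$ for $(\Pi,1,N)$, put $z$ in every target set, and start in $v_0=q_m$. The \emph{entry} of this outermost row is $v_0$. The entry of any other armed row is the tip of the branch that carries it.

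\begin{lemma}\label{lem:nested}
Let $\rho$ be the outcome of an NE of $\mathcal H(k,N)$, and consider a row $q_1,\ldots,q_m$ of this game that is armed for $(U,b,N')$. Suppose that $\rho_t$ is the entry of the row and that all players of $U$ are waiting at time $t$. Then $\Cost_b(\rho)\geq t+2N'$, and $\Cost_i(\rho)\geq t+2N_m$ for all $i\in U$.
\end{lemma}

\begin{proposition}\label{prop:lowrev}
The arena of $\mathcal H(k,N)$ is $2$-reversible and has at most $4^kN$ vertices, and $\Opt\leq\alpha_k(N)+2$. In every NE, the span is at least $2N$ and every player pays at least $2\alpha_{k-1}(N)$.
\end{proposition}

\section{Results}\label{sec:results}

Recall that arenas are strongly connected and target sets are nonempty. Every SPE is an NE, and a solution of least span can be chosen undominated. So the bounds below apply to the best NE as well as to the best SPE. Propositions~\ref{prop:updiam} and~\ref{prop:lowdiam} answer Problem~\ref{prob:diam}.

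\begin{theorem}\label{thm:diam}
Let $k\geq2$ and $\Delta\geq4$. In every $k$-player game of diameter at most $\Delta$, each undominated solution has span less than $(\Delta+2)^k$. In some such game, each NE has span at least $(\Delta-3)^k$.
\end{theorem}

The next two theorems answer Problem~\ref{prob:rev}. They follow from Propositions~\ref{prop:upund}, \ref{prop:uprev} and~\ref{prop:lowund}, and from Proposition~\ref{prop:lowrev} with $N=A_k(d-2)$. For this value, $\alpha_k(N)=d-2$ and $\alpha_{k-1}(N)=A_k(d-3)$.

\begin{theorem}\label{thm:und}
Let $k,d\geq2$. In every $k$-player game with an undirected arena and $\Opt\leq d$, each undominated solution has span less than $2^{(k-1)(d-1)+2}$. In some such game, played on a tree, each NE has span at least $2^{(k-1)(d-1)+1}$.
\end{theorem}

\begin{theorem}\label{thm:rev}
Let $r\geq2$ and $d\geq3$, and consider the $k$-player games with an $r$-reversible arena and $\Opt\leq d$.
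\begin{itemize}
\item For $k=2$: in every such game, each undominated solution has span at most $3(r+1)^{d-1}$. In some such game, each NE has span at least $(r+1)^{d-1}$.
\item For $k\geq3$: in every such game, each undominated solution has span at most $A_k(d+r+2)$. In some such game, each NE has span at least $A_k(d-2)$ and costs every player at least $A_k(d-3)$.
\end{itemize}
\end{theorem}

The last statement shows how badly Pareto optimality can fail, compared with~\cite[Theorem~2]{relevant}. A single play may improve on every equilibrium, for every player, by an Ackermannian factor.

\begin{remark}
This growth needs target sets with several vertices. Suppose that all target sets are singletons, that the arena is $r$-reversible and that $\Opt\leq d$. Then Proposition~\ref{prop:updiam} applies with $\Delta=(r+1)d$, and gives a bound that is polynomial in $d$ for fixed $k$ and $r$.
\end{remark}

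Our last theorem answers Problem~\ref{prob:pos}.

\begin{theorem}\label{thm:pos}
Fix $k\geq2$ and $r\geq1$. For both NEs and SPEs, the largest price of stability of a $k$-player game with an $r$-reversible arena of at most $n$ vertices is
\begin{itemize}
\item $\Theta(n/\log n)$ if $r=1$ or $k=2$;
\item $\Theta(n/\alpha_k(n))$ if $r\geq2$ and $k\geq3$.
\end{itemize}
Without the reversibility assumption, it is $\Theta(n)$.
\end{theorem}

\appendix

\section{Complements to Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:charac}}

\begin{proof}
We write $U_t$ for $U_t(\rho)$. Let $\rho$ be the outcome of a solution $\sigma$ of $(\G_U,v)$. Then $\sigma$ induces a solution in the subgame after $\rho_0\ldots\rho_t$. For NEs, this holds because that history is consistent with $\sigma$. By (R3), the suffix $\rho_t\rho_{t+1}\ldots$ lies in $\Lambda(\rho_t,U_t)$. Its cost for $i\in U_t$ is $\Cost_i(\rho)-t$. Hence $\rho$ is $U$-consistent.

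Conversely, let $\rho$ be a $U$-consistent play from $v$ that serves all players of $U$. For each $t$, choose a solution $\sigma^t$ of $(\G_{U_t},\rho_t)$. If the owner $i$ of $\rho_t$ is in $U_t$, choose it so that it costs him at least $\Cost_i(\rho)-t$. This is possible because that number is a finite integer not exceeding $\lambda(\rho_t,U_t)$. Define a profile $\sigma$ as follows. The players follow $\rho$. If the history first leaves $\rho$ with the move from $\rho_t$, they continue according to $\sigma^t$, as if the game had started at time $t$. The outcome of $\sigma$ is $\rho$.

Consider the subgame after a prefix of $\rho$, and a deviation of Player~$i$ that changes its outcome. The new play leaves $\rho$ at some $\rho_t\in V_i$. If $i\notin U_t$, his cost is unchanged. Otherwise, from time $t$ on, the new play is consistent with the strategies of the other players in $\sigma^t$. Since $\sigma^t$ is an NE, Player~$i$ waits at least $\Cost_i(\rho)-t$ further steps. So the deviation is not profitable, and in particular $\sigma$ is an NE.

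Finally, suppose that the $\sigma^t$ are SPEs. After a history that has left $\rho$, the profile $\sigma$ coincides with some $\sigma^t$ in one of its subgames. It is an NE there by (R3). Thus $\sigma$ is an SPE.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exchange}}

\begin{proof}
Suppose that $t_{m+1}\geq T$. Each player of $U'$ pays more than $t_m$ along $\rho$, hence at least $t_{m+1}\geq T$. Consider the play
\[\rho'=\rho_0\ldots\rho_{t-1}\,g_0\ldots g_{p-1}\,\pi .\]
It agrees with $\rho$ up to time $t$ included, so the players of $U\setminus U'$ keep their costs. The players of $U'$ pay at most $T$. Therefore $\Span_U(\rho')\leq T$, and $\Cost_i(\rho')\leq\Cost_i(\rho)$ for all $i\in U$.

Let us check that $\rho'$ is $U$-consistent. Let $s\in\N$ and $i\in U_s(\rho')$ with $\rho'_s\in V_i$.
\begin{itemize}
\item Suppose that $s<t+p$. There is $s'\leq\min(s,t)$ with $\rho_{s'}=\rho'_s$. We have $U_s(\rho')\subseteq U_{s'}(\rho')=U_{s'}(\rho)$. By Lemma~\ref{lem:charac} for $\rho$, and by (R2),
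\[\Cost_i(\rho')-s\leq\Cost_i(\rho)-s'\leq\lambda(\rho_{s'},U_{s'}(\rho))\leq\lambda(\rho'_s,U_s(\rho')).\]
\item Suppose that $s=t+p+e$ with $e\geq0$. No player of $U'$ is served along $g_0\ldots g_{p-1}$, since these vertices occur in $\rho_0\ldots\rho_t$. Hence $U_s(\rho')=U'_e(\pi)$ and $\Cost_i(\rho')-s=\Cost_i(\pi)-e$. The required inequality holds because $\pi$ is $U'$-consistent.
\end{itemize}
By Lemma~\ref{lem:charac}, $\rho'\in\Lambda(v,U)$. As $\rho$ is undominated, the two plays have the same costs on $U$. So $t_j=\Span_U(\rho')\leq T$.\qed
\end{proof}

In each application below, $\pi$ is an undominated play of $\Lambda(g_p,U')$, which exists by (R1). Each recurrence also shows, by induction, that the quantities it bounds are finite.

\subsection{Proof of Proposition~\ref{prop:updiam}}

\begin{proof}
Let $D_j$ be the supremum of $\Span_U(\rho)$ over all $v\in K$, all $U$ with $|U|\leq j$, and all undominated $\rho\in\Lambda(v,U)$. Put $S_j=1+D_1+\cdots+D_j$. We have $D_0=0$ and $S_0=1$.

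Fix $U$ with $|U|=j\geq1$. Let $X(\delta)$ be the supremum of $\Span_U(\rho)$ over all $v$ at distance at most $\delta$ from $\bigcup_{i\in U}F_i$ and all undominated $\rho\in\Lambda(v,U)$. At distance $0$, the vertex $v$ is in $K$ and serves a player of $U$. So $X(0)\leq D_{j-1}$ by (R3).

Let $v$ be at distance $\delta\geq1$, let $w$ be a successor at distance $\delta-1$, and let $\rho\in\Lambda(v,U)$ be undominated. Lemma~\ref{lem:exchange} with $m=0$ and $g=vw$ gives $t_1\leq1+X(\delta-1)$. For $1\leq m<j$ we have $\rho_{t_m}\in K$, so the lemma with $p=0$ gives $t_{m+1}\leq t_m+D_{j-m}$. Summing, we get $X(\delta)\leq X(\delta-1)+S_{j-1}$.

It follows that $D_j\leq D_{j-1}+\Delta S_{j-1}\leq(\Delta+1)S_{j-1}$. Hence $S_j\leq(\Delta+2)S_{j-1}$, and $D_k<S_k\leq(\Delta+2)^k$.\qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upund}}

The following notation is common to this proof and the next one. Let $W(j,d)$ be the supremum of $\Span_U(\rho)$ over all triples $(v,U,\rho)$ such that $|U|\leq j$, $\Opt(v,U)\leq d$, and $\rho$ is undominated in $\Lambda(v,U)$. It is nondecreasing in both arguments, and $W(j,0)=0$. We have to bound $W(k,d)$.

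Given such a triple with $j,d\geq1$, let $w$ be the second vertex of a play of optimal span in $(\G_U,v)$. Then
\begin{equation}\label{eq:next}
\Opt(w,U_t(\rho))\leq d-1\qquad\text{for all }t\in\N,
\end{equation}
because no player of $U_t(\rho)$ is served in $v$.

\begin{proof}[of Proposition~\ref{prop:upund}]
Put $s_0=0$ and $s_{m+1}=2s_m+W(j-m,d-1)$ for $0\leq m<j$. Suppose that $t_m\leq s_m$. Apply Lemma~\ref{lem:exchange} to the history $g=\rho_{t_m}\rho_{t_m-1}\ldots\rho_0w$, which has length $t_m+1$. By~\eqref{eq:next} we may take $L=W(j-m,d-1)$, so that $T\leq s_{m+1}+1$. Hence $t_{m+1}\leq s_{m+1}$, or else $t_j\leq s_{m+1}+1\leq s_j+1$. By induction on $m$, we get $t_j\leq s_j+1$ in all cases. This means that
\[W(j,d)\leq1+\sum_{e=1}^{j}2^{e-1}W(e,d-1).\]
Let $c_j(d)$, for $j\geq0$, be defined by the corresponding equality and by $c_j(0)=0$. Then $W(j,d)\leq c_j(d)$. For $j,d\geq1$ we have $c_0(d)=1$ and
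\begin{equation}\label{eq:pascal}
c_j(d)=c_{j-1}(d)+2^{j-1}c_j(d-1).
\end{equation}
The generating function of $c_j$ is therefore
\[f_j(x)=\sum_{d\geq1}c_j(d)x^d=\frac{x}{1-x}\prod_{e=0}^{j-1}\frac1{1-2^ex}.\]
Let $x=2^{1-k}$. As $k\geq2$, the series $f_{k-1}$ converges at $x$. Unfolding~\eqref{eq:pascal} gives
\[c_k(d)\,x^d=\sum_{e=1}^dc_{k-1}(e)\,x^e<f_{k-1}(x)=x\gamma_k,\quad\text{where }\ \gamma_k=\frac1{1-2^{1-k}}\prod_{e=1}^{k-1}\frac1{1-2^{-e}}.\]
Now $\gamma_2=4$ and $\gamma_{k+1}/\gamma_k=(1-2^{1-k})/(1-2^{-k})^2<1$. We conclude that $W(k,d)<4x^{1-d}=2^{(k-1)(d-1)+2}$.\qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:uprev}}

\begin{proof}
Take a triple $(v,U,\rho)$ as above. Lemma~\ref{lem:exchange} with $m=0$ and $g=vw$, together with~\eqref{eq:next}, gives
\begin{equation}\label{eq:first}
t_1\leq W(j,d-1)\qquad\text{or}\qquad t_j\leq1+W(j,d-1).
\end{equation}
From $\rho_t$ one can return to $v$ within $rt$ steps, so $\Opt(\rho_t,U_t(\rho))\leq rt+d$. The lemma with $p=0$ thus gives
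\begin{equation}\label{eq:later}
t_{m+1}\leq t_m+W(j-m,\,rt_m+d)\qquad(1\leq m<j).
\end{equation}

\emph{Two players.} By~\eqref{eq:first} and induction on $d$, we have $W(1,d)\leq d$. Then~\eqref{eq:first} and~\eqref{eq:later} give $W(2,d)\leq(r+1)W(2,d-1)+d$. Since $r\geq2$,
\[W(2,d)\leq\sum_{e\geq1}e\,(r+1)^{d-e}=\frac{(r+1)^{d+1}}{r^2}\leq3(r+1)^{d-1}.\]

\emph{The general recurrence.} Put $R=r+2\geq4$, and define the nondecreasing functions
\[\varphi_j(x)=x+rW(j,x),\qquad\psi_j(x)=(\varphi_1\circ\cdots\circ\varphi_j)(x+r+1),\]
with $\psi_0(x)=x+r+1$. Let $x_m=rt_m+d$. Both cases of~\eqref{eq:first} imply $x_1\leq\varphi_j(d-1)+r+1$, and~\eqref{eq:later} reads $x_{m+1}\leq\varphi_{j-m}(x_m)$. Taking the supremum of $x_j$ over all triples, we get $\varphi_j(d)\leq\psi_{j-1}(\varphi_j(d-1))$. As $\varphi_j(0)=0$, this yields
\begin{equation}\label{eq:iter}
\varphi_j(d)\leq\psi_{j-1}^{(d)}(0)\quad\text{and}\quad\psi_j(x)\leq\psi_{j-1}\bigl(\varphi_j(x+r+1)\bigr)\leq\psi_{j-1}^{(x+R)}(0).
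\end{equation}

\emph{Comparison with the Ackermann functions.} Let $\eta(x)=R(x+R+3)$. We prove by induction on $j\geq2$ that
\begin{equation}\label{eq:conj}
\eta(\psi_j(x))\leq A_j(\eta(x))\qquad\text{for all }x\in\N.
\end{equation}
By~\eqref{eq:iter}, $\psi_1(x)\leq(R-1)(x+R)$, and so $\psi_1(x)+R^2\leq R(x+R^2)$. By~\eqref{eq:iter} again, $\psi_2(x)+R^2\leq R^{x+R+2}$. Since $R+3\leq R^2$, we obtain $\eta(\psi_2(x))\leq R^{x+R+3}\leq2^{\eta(x)}$. This is~\eqref{eq:conj} for $j=2$.

Let $j\geq3$, and assume~\eqref{eq:conj} for $j-1$. We have
\[\eta(0)=R(R+3)\leq2^{2(R-1)}\leq2^{A_3(R-1)}=A_3(R)\leq A_j(R).\]
Hence, for every $e\in\N$,
\begin{equation}\label{eq:ack}
\eta\bigl(\psi_{j-1}^{(e)}(0)\bigr)\leq A_{j-1}^{(e)}(\eta(0))\leq A_{j-1}^{(e)}(A_j(R))=A_j(e+R).
\end{equation}
With $e=x+R$, and using~\eqref{eq:iter}, we get $\eta(\psi_j(x))\leq A_j(x+2R)\leq A_j(\eta(x))$. This completes the induction.

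Finally, for $k\geq3$, inequalities~\eqref{eq:iter} and~\eqref{eq:ack} with $j=k$ and $e=d$ give $W(k,d)\leq\varphi_k(d)\leq A_k(d+r+2)$.\qed
\end{proof}

\section{Complements to Section~\ref{sec:lower}}

\subsection{Proof of Proposition~\ref{prop:lowdiam}}

\begin{proof}
Let $m=\Delta-3$, and let $z$ be a vertex that belongs to every target set. For $b\in U\subseteq\Pi$, we define a \emph{corridor} $C(U,b)$ by induction on $u=|U|$. It contains a directed path $q_m\to\cdots\to q_1\to y\to z$, whose vertices other than $z$ are fresh. Its \emph{entry} is $q_m$. If $u=1$, there is nothing else.

If $u\geq2$, let $a_1,\ldots,a_{m+1}$ alternate between two players of $U$, with $a_{m+1}=b$. Put $\ell_j=1+(j-1)m^{u-1}$ for $1\leq j\leq m+1$. For each $j\leq m$, we add:
\begin{itemize}
\item a fresh directed path of length $\ell_j$ from $q_j$ to a new vertex $f_j\in F_{a_j}$, all of whose vertices, including $q_j$, belong to Player~$a_j$;
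\item an edge from each inner vertex of this path back to $q_m$;
\item an edge from $f_j$ to the entry of a fresh copy of $C(U\setminus\{a_j\},a_{j+1})$.
\end{itemize}
The game consists of $C(\Pi,1)$ and of an edge from $z$ to every vertex. It starts at the entry of $C(\Pi,1)$. Every vertex reaches $z$ within $m+2$ steps, so the diameter is at most $\Delta$.

Let $\rho$ be the outcome of an NE. We claim that if $\rho_t$ is the entry of a copy of $C(U,b)$ and all players of $U$ are waiting at time $t$, then $\Cost_b(\rho)\geq t+m^u$. The proposition is the case $t=0$, $U=\Pi$.

For $u=1$, the play meets no target during the next $m$ steps. Let $u\geq2$, and let $t'$ be the first time at which a player of $U$ is served. It is finite by Lemma~\ref{lem:deadline} applied at $q_m$. Between $t$ and $t'$ the play does not enter $y$, because $\ell_1=1$ and $y\notin F_{a_1}$. So $\rho_{t'}=f_j$ for some $j$, and $\rho_s=q_j$ for $s=t'-\ell_j\geq t$. The induction hypothesis applies at time $t'+1$ and gives
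\[\Cost_{a_{j+1}}(\rho)\geq s+\ell_j+m^{u-1}=s+\ell_{j+1}.\]
If $j<m$, then $\rho$ visits $q_{j+1}$ before time $s$, which contradicts~\eqref{eq:row}. Thus $j=m$ and $\Cost_b(\rho)\geq t+\ell_{m+1}\geq t+m^u$.\qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lowund}}

\begin{proof}
Both games are built on an undirected path $z,y,q_1,\ldots,q_m$ with $m=d-1$ and $v_0=q_m$. The vertex $z$ belongs to every target set, so $\Opt\leq d$. The sequence $a_1,\ldots,a_{m+1}$ alternates between Players~$1$ and~$2$.

\emph{First item.} For $1\leq j\leq m+1$ and $1\leq e\leq k-1$, put
\[\delta_{j,e}=2^{(k-1)(j-1)+e}-1,\qquad\delta_{j,0}=0,\qquad\ell_j=\delta_{j,1}.\]
For $j\leq m$, attach to $q_j$ an undirected path $P_j$ of length $\delta_{j,k-1}$. The \emph{depth} of a vertex of $P_j$ is its distance from $q_j$. List the players other than $a_{j+1}$ as $b_1,\ldots,b_{k-1}$, with $b_1=a_j$. Player~$b_e$ owns the vertices of depths $\delta_{j,e-1},\ldots,\delta_{j,e}-1$, and the vertex of depth $\delta_{j,e}$ is in $F_{b_e}$. The tree has $2+\sum_{j=1}^m2^{(k-1)j}\leq M$ vertices. Every target vertex outside $P_j$ is at distance at least $2$ from $q_j$.

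Let $\rho$ be the outcome of an NE. By Lemma~\ref{lem:deadline} applied at $q_m$, it visits a target vertex. The first one is not $z$, because $\ell_1=1$ and $y\notin F_{a_1}$. So it is the vertex of depth $\delta_{j,1}$ of some $P_j$. Let $s$ be the time of the last visit to $q_j$ before that moment.

Suppose that $\rho$ has just reached depth $\delta_{j,e}$, with $1\leq e<k-1$, and that only $b_1,\ldots,b_e$ are served. Player~$b_{e+1}$ has a private path of length $\delta_{j,e+1}-\delta_{j,e}=\delta_{j,e}+1$. All his other target vertices are at distance at least $\delta_{j,e}+2$. By Lemma~\ref{lem:deadline}, $\rho$ goes straight to depth $\delta_{j,e+1}$.

So $\rho$ reaches the end of $P_j$ while Player~$a_{j+1}$ is still waiting. He has no target vertex on $P_j$, and therefore
\[\Cost_{a_{j+1}}(\rho)\geq s+2\delta_{j,k-1}+2=s+2^{(k-1)j+1}>s+\ell_{j+1}.\]
By~\eqref{eq:row} we have $j=m$, and the span is at least $M$.

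\emph{Second item.} Put $\ell_j=(r+1)^{j-1}$. For $j\leq m$, attach to $q_j$ a directed path of length $\ell_j$ that is owned by Player~$a_j$ and ends in a vertex of $F_{a_j}$. Complete each edge of this path into a directed cycle of length $r+1$, using $r-1$ fresh vertices. The arena is $r$-reversible.

As before, the first target vertex visited by the outcome $\rho$ of an NE is the end of the path attached to some $q_j$. Define $s$ as before. The way back to $q_j$ takes at least $r\ell_j$ steps, so $\Cost_{a_{j+1}}(\rho)\geq s+(r+1)\ell_j=s+\ell_{j+1}$. By~\eqref{eq:row} we have $j=m$, and the span is at least $(r+1)^{d-1}$.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:nested}}

\begin{proof}
The following facts can be read off the construction, for the outermost row as well as for a row carried by a branch.
\begin{enumerate}
\item[(a)] The entry is $q_m$, or its only successor is $q_m$. From the entry, a gate $q_j$ with $j<m$ cannot be reached without first visiting $q_{j+1}$.
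\item[(b)] A path from the entry that avoids $q_1$ meets $\bigcup_{i\in U}F_i$ only inside the branches $B_j$.
\item[(c)] The tip of $B_1$ is the only vertex of $\bigcup_{i\in U}F_i$ at distance at most $2$ from $q_1$.
\item[(d)] The branch $B_j$ is connected to the rest of the arena only through its root $q_j$, which is in no target set. Its tip is its only vertex in $F_{a_j}$, and is in no other target set.
\end{enumerate}
For (b) and (c), note that the tip of the carrying branch is a target only for a player outside $U$. In the outermost row, $z$ is at distance $3$ from $q_1$.

We argue by induction on $|U|\geq2$. Let $t'>t$ be the first time at which a player of $U$ is served. It is finite by (a) and Lemma~\ref{lem:deadline}.

\emph{Step 1: $\rho_{t'}$ lies in some $B_j$.} If $\rho$ avoids $q_1$ between $t$ and $t'$, this is (b). Otherwise, since $\ell_1=2$, Lemma~\ref{lem:deadline} shows that $t'$ comes at most two steps after a visit to $q_1$, and (c) applies.

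Let $s$ be the last time before $t'$ with $\rho_s=q_j$. By (d), we have $s\geq t$, and $\rho$ stays in $B_j$ from time $s$ to time $t'$.

\emph{Step 2: $\rho_{t'}$ is the tip of $B_j$, and $t'=s+2N_j$.} Write $p_0,\ldots,p_{2N_j}$ for the private path of Player~$a_j$ in $B_j$. This player is waiting at time $s$, and he is served by time $s+2N_j$.

Suppose that he is served outside $B_j$. Then $\rho$ returns to $q_j$ within $2N_j$ steps after $s$. By the choice of $s$, its first return comes after $t'$. But an excursion from $q_j$ into $B_j$ of length at most $2N_j$ stays in $\{p_0,\ldots,p_{N_j}\}$, and this set contains no target vertex. This is a contradiction.

So, by (d), he is served at the tip. The only path of length at most $2N_j$ from the root to the tip is $p_0p_1\ldots p_{2N_j}$, and it meets no other target vertex. This proves Step~2. In particular, all players of $U\setminus\{a_j\}$ are waiting at time $t'$.

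\emph{Step 3: $\Cost_{a_{j+1}}(\rho)\geq s+2N_{j+1}$.} If $|U|\geq3$, the tip of $B_j$ is the entry of a row armed for $(U\setminus\{a_j\},a_{j+1},N_{j+1})$, and the induction hypothesis applies at time $t'$. If $|U|=2$, then $B_j$ contains no target vertex of Player~$a_{j+1}$, and the way from its tip back to its root takes at least $3N_j$ steps. In this case $N_j=\lceil N_{j+1}/2\rceil$, so $\Cost_{a_{j+1}}(\rho)\geq s+5N_j\geq s+2N_{j+1}$.

\emph{Conclusion.} If $j<m$, then $\rho$ visits $q_{j+1}$ before time $s$ by (a). As $\ell_{j+1}=2N_{j+1}$, Step~3 contradicts~\eqref{eq:row}. Hence $j=m$. Step~3 now gives $\Cost_b(\rho)\geq t+2N'$, and Step~2 gives $t'\geq t+2N_m$.\qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lowrev}}

\begin{proof}
The underlying graph is connected, and every edge lies on a cycle of length $2$ or $3$. So the arena is strongly connected and $2$-reversible. The path from $v_0$ to $z$ has length $\alpha_k(N)+2$ and serves everybody. The bounds on the costs are those of Lemma~\ref{lem:nested} for the outermost row at time $0$.

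It remains to count vertices. We show by induction on $u=|U|$ that $B(a,U,b,N)$ has at most $4^uN$ of them. Before arming, it has $3m+1\leq3N$ vertices, which settles the case $u=1$. Let $u\geq2$. Since $N_j\leq\frac23N_{j+1}$, we have $N_2+\cdots+N_{m+1}\leq3N$. The total is thus at most $3N+4^{u-1}\cdot3N\leq4^uN$. The same computation applies to $\mathcal H(k,N)$, which has $m+3\leq3N$ vertices before arming.\qed
\end{proof}

\section{Complements to Section~\ref{sec:results}}

\begin{proof}[of Theorem~\ref{thm:pos}]
The social cost of a play lies between its span and $k$ times its span. As $k$ is fixed, it is enough to estimate the largest value of $S/\Opt$, where $S$ is the least span of a solution. We may assume that $n$ is large. By (K2), we always have $S\leq kn$. Together with Example~\ref{ex:long}, this proves the last assertion of the theorem.

\emph{Case $r=1$ or $k=2$.} By Propositions~\ref{prop:upund} and~\ref{prop:uprev}, there is a constant $C>1$, depending only on $k$ and $r$, such that $S\leq C^{\Opt}$. If $\Opt\leq\frac12\log_Cn$, the ratio is at most $\sqrt n$. Otherwise it is at most $2kn/\log_Cn$.

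For the lower bound, take the tree of Proposition~\ref{prop:lowund}, with the largest $d$ such that $M\leq n$. It is $r$-reversible for every $r\geq1$. It satisfies $S\geq M>n/2^{k-1}$ and $\Opt\leq d\leq\log_2n$.

\emph{Case $r\geq2$ and $k\geq3$.} Let $x=\alpha_k(n)$. This number tends to infinity with $n$, and $x\leq\lceil\log_2n\rceil$. If $\Opt\leq x-r-4$, then Proposition~\ref{prop:uprev} gives $S\leq A_k(x-2)$. Since
\[2^{A_k(x-2)}\leq A_{k-1}(A_k(x-2))=A_k(x-1)<n,\]
the ratio is then less than $\log_2n$, which is $O(n/x)$. Otherwise the ratio is at most $kn/(x-r-3)$, which is also $O(n/x)$.

For the lower bound, take $\mathcal H(k,N)$ with $N=\lfloor n/4^k\rfloor$. By Proposition~\ref{prop:lowrev}, it has at most $n$ vertices, and its ratio is at least $2N/(\alpha_k(n)+2)$.\qed
\end{proof}

\end{document}
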